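# Series-Parallel Penalties and Finite Sample Risk Bounds for Regularized Covariance Estimation in Scaled Gaussian Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the risk of penalized Tyler's estimators computed from $n$ real, zero mean, scaled Gaussian samples in dimension $p$. We show that the likelihood and the standard penalties obey an inequality, involving sums and parallel sums of matrices, that is stronger than geodesic convexity. Consider any such penalty that is finite at the true covariance and for which the estimator exists almost surely. We bound the risk, in a truncated affine invariant loss, by the complexity of a Euclidean denoising problem. The bound needs no further condition on the sample size or the covariance, and it is false for general geodesically convex penalties. We then construct a penalty for every known compact group of orthogonal symmetries. Suppose that the covariance is an invariant matrix plus an arbitrary positive semidefinite matrix of rank at most $r\ge1$. The expected whitening error is then at most a constant times $\min\{p,(d+pr)/n\}$, provided that $n\ge C(m+\log p)$. Here $d$ is the dimension of the space of invariant matrices and $m$ is their largest block size. The estimator does not use $r$, and the rate is minimax optimal even when the scalings are known.**

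***Index Terms*—Covariance estimation, geodesic convexity, group symmetry, minimax risk, parallel sum, robust statistics.**

## I. Introduction

Many covariance estimation problems combine heavy tails with a shortage of samples. Wiesel [1] addressed both by adding a penalty to the objective of Tyler's estimator [2]. This objective is convex along the geodesics of the positive definite cone [3]. If the penalty is too, then every local minimum is global. The purpose of the penalty is to reduce the finite sample error, and [1] supported this by simulation.

Much is now known about existence, uniqueness and algorithms [4]–[6], including for general nonsmooth penalties [7]. The statistical theory is narrower. The unpenalized estimator has finite sample guarantees when $n$ sufficiently exceeds $p$ [8]–[10]. Shrinkage to the identity has been analyzed through its explicit fixed point equation [11], [12]. The general theory of Euclidean regularization [13] requires a restricted strong convexity condition that must be verified separately. We know of no risk bound that covers the penalties of [1] together, for arbitrary covariances and with $n<p$ allowed.

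There is a related gap for structured models. Exact group symmetry is treated in [14] for Gaussian data and in [15] for Tyler's estimator. A few strong interferers destroy such a symmetry. Guarantees for covariances with a low rank component usually assume incoherent or pervasive factors [16]–[18]. The work [19] allows arbitrary factors over diagonal noise, but it concerns sparse regression.

We begin by showing that the likelihood and all four regularizers of [1] satisfy a *series-parallel inequality*. Convexity allows one to move an estimate towards the truth by a factor common to all directions, so that one bad direction hides the error in the others. The new inequality allows one to clip each eigenvalue of the error separately. This leads to two results.

- Theorem 1 bounds the truncated risk under every series-parallel penalty that is finite at the truth. It holds for all $n$, $p$ and covariances for which the estimator exists almost surely.
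- Theorem 2 determines the minimax rate for a covariance that is invariant under a known compact group up to a positive semidefinite low rank term, when $n\ge C(m+\log p)$. One geodesically convex program attains this rate, with no assumption of incoherence, eigenvalue separation, conditioning or identifiability.

The parallel sum and its trace and norm inequalities are due to Anderson and Duffin [20]. Our condition is a matrix analog of submodularity and L-convexity [21], and clipping parallels the truncation property of nonlinear Dirichlet forms [22]. We also use offset Rademacher complexities [23] and the small ball method [24]. Nonsmooth geodesically convex penalties on eigenvalues appear in [25].

Section II describes the model and Section III develops the inequality. Sections IV and V prove the two theorems, and Section VI discusses their limitations.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. The sum of the $k$ largest singular values is $\|\cdot\|_{(k)}$, which equals $\|\cdot\|_1$ if $k\ge p$. Also, $\langle A,B\rangle=\mathrm{Tr}(A^TB)$, $|A|$ is the determinant and $\mathrm{cond}(A)$ is the condition number. The letters $C,c$ denote positive absolute constants that may change between lines, and $\varepsilon_i$ are independent random signs.

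## II. Background

We observe $x_i=\nu_iu_i\in\mathbb R^p$ for $i=1,\dots,n$, where $p\ge2$. The $u_i$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. The unknown scalings $\nu_i>0$ are arbitrary and may depend on the $u_i$. For $\alpha>0$, the estimator $\hat\Sigma$ is any measurable choice of a minimizer over $A\succ0$ of

$$l(A)+\alpha h(A),\qquad l(A)=\frac pn\sum_{i=1}^n\log\left(x_i^TA^{-1}x_i\right)+\log|A|. \tag{1}$$

The scalings only shift $l$ by a constant. The regularizers of [1] are

$$h^{\rm target}(A)=p\log\mathrm{Tr}(A^{-1}T)+\log|A|,\qquad h^{\rm diagonal}(A)=\sum_j\log[A^{-1}]_{jj}+\log|A|,$$

where $T=I$ or $T\succ0$ is a given target, and the constraint $\mathrm{cond}(A)\le\kappa$. We regard a constraint as a penalty with values $0$ and $\infty$.

Let $k_j$ be the eigenvalues of $\hat\Sigma^{-1}\Sigma$, and put $w(k)=(k-1)/(k+1)$. We use the *truncated loss* and the *whitening loss*

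$$\mathcal L_0=\inf_{\gamma>0}\sum_jw(\gamma k_j)^2,\qquad \mathcal L=\min_{\gamma>0}\sum_j\left(\sqrt{\gamma k_j}-1\right)^2. \tag{2}$$

Equivalently, $\mathcal L$ is the minimum of $\|\gamma\hat\Sigma^{-1/2}\Sigma^{1/2}-O\|_F^2$ over $\gamma>0$ and orthogonal $O$. It is the mean squared distance between a whitened new Gaussian sample and an exactly white one.

Both losses ignore scale and are invariant under a linear change of coordinates. They satisfy $\mathcal L_0\le2\mathcal L$ and $\mathcal L\le p$. When either loss is at most $1/4$, it is within a constant factor of the squared Riemannian distance $\min_\gamma\sum_j\log^2(\gamma k_j)$.

We need three standard facts. The first is symmetrization and contraction with an offset [26]. For i.i.d. $y_i$, real functions $a_\theta$, a $\Lambda$-Lipschitz function $\phi$, and a deterministic $\psi$ that is bounded above,

$$\mathrm E\sup_\theta\Big\{\psi(\theta)+\sum_i\big[\mathrm E\phi(a_\theta(y_i))-\phi(a_\theta(y_i))\big]\Big\}\le \mathrm E\sup_\theta\Big\{\psi(\theta)+2\Lambda\sum_i\varepsilon_ia_\theta(y_i)\Big\}. \tag{3}$$

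Second, let the $y_i$ be standard Gaussian or uniform on the sphere of radius $\sqrt p$. Let $\Xi$ be the average of $y_iy_i^T-I$, of $\varepsilon_i(y_iy_i^T-I)$, or of $\varepsilon_iy_iy_i^T$. Bernstein's inequality on a net [27] gives

$$\Pr\left\{\|\Xi\|>C\left(\sqrt{\tfrac{p+t}n}+\tfrac{p+t}n\right)\right\}\le2e^{-t},\qquad t\ge0. \tag{4}$$

Third, if $s$ is uniform on the unit sphere and $V$ is symmetric with zero trace, then

$$\mathrm E(s^TVs)^2=\frac{2\|V\|_F^2}{p(p+2)}. \tag{5}$$

## III. The Series-Parallel Inequality

The parallel sum of $A,B\succ0$ is $A:B=(A^{-1}+B^{-1})^{-1}$. We call a function $f$ with values in $(-\infty,\infty]$ *series-parallel* if it is lower semicontinuous, scale invariant, and satisfies

$$f(A+B)+f(A:B)\le f(A)+f(B)\qquad\text{for all }A,B\succ0. \tag{6}$$

The class is closed under positive combinations, and under the substitution $A\mapsto MAM^T$ for invertible $M$.

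*Proposition 1:* A series-parallel function is geodesically convex.

*Proof:* Repeatedly replace $(A,B)$ by $\big((A+B)/2,\,2(A:B)\big)$. The sum $f(A)+f(B)$ does not increase. After a congruence that diagonalizes both matrices, this is the scalar arithmetic-harmonic iteration. Hence both sequences converge to the geometric mean, which is the geodesic midpoint. Lower semicontinuity gives midpoint convexity, and then convexity. ∎

*Proposition 2:* The functions $l$, $h^{\rm target}$, $h^{\rm diagonal}$ and $\log\mathrm{cond}$, and the constraint $\mathrm{cond}\le\kappa$, are series-parallel.

*Proof:* Only (6) needs proof. Let $\phi$ be positive, monotone, subadditive and positively homogeneous. For $\theta\in[0,1]$, simultaneous diagonalization gives $A:B\preceq\theta^2A+(1-\theta)^2B$. The choice $\theta=\phi(B)/(\phi(A)+\phi(B))$ yields

$$\phi(A:B)\le\frac{\phi(A)\phi(B)}{\phi(A)+\phi(B)}\le\frac{\phi(A)\phi(B)}{\phi(A+B)}.$$

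Thus $\log\phi(A)$ satisfies (6). So does $\log\phi(A^{-1})$, because inversion exchanges the two sums. This applies to $\lambda_{\max}$ and to $\phi(A)=\mathrm{Tr}(AT)$ for nonzero $T\succeq0$. The function $\log|A|$ satisfies (6) with equality. Finally, the set $\{\mathrm{cond}\le\kappa\}$ is closed under addition and inversion. ∎

The next result is the clipping property. The matrix $W$ in it has norm less than one, however large or small the eigenvalues of $K$ are.

*Proposition 3:* Let $K\succ0$, $W=w(K)$ and $0<\tau<1$. If $f$ is series-parallel and finite at $K^{-1}$ and $I$, then

$$f\big(K^{-1}(I+\tau W)\big)+f\big((I+\tau W)^{-1}\big)\le f(K^{-1})+f(I). \tag{7}$$

*Proof:* Put $X=K^{-1}$ and $t=2\tau/(1-\tau)$, and define

$$P_s=X\big((1+s)I+X\big)^{-1},\qquad R=I+t(I+X)^{-1}=(1+t/2)(I+\tau W).$$

Each $P_s$ is proportional to $X:((1+s)I)$, so $f(P_s)$ is finite by (6). All these matrices commute, and a scalar calculation gives

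$$X+tP_0=XR,\qquad X:(tP_0)=tP_t,$$

$$I+tP_t=(1+t)R^{-1},\qquad I:(tP_t)=\tfrac t{1+t}P_0.$$

Two applications of (6) yield

$$f(XR)+f(P_t)\le f(X)+f(P_0),\qquad f(R^{-1})+f(P_0)\le f(I)+f(P_t).$$

Adding them gives (7). ∎

## IV. Risk of Regularized Tyler's Estimator

Fix any factorization $\Sigma=MM^T$. The vectors $s_i=M^{-1}x_i/\|M^{-1}x_i\|$ are independent and uniform on the sphere. Define the noise matrix and the local parameter set

$$N=\frac1n\sum_i\varepsilon_i\left(p\,s_is_i^T-I\right),\qquad \mathcal V=\left\{V=V^T:\ \mathrm{Tr}\,V=0,\ \|V\|\le\tfrac12\right\}.$$

For $V\in\mathcal V$, let

$$\Sigma_V=M(I+V)^{-1}M^T,\qquad\Delta(V)=\alpha\left[h(\Sigma_V)-h(\Sigma)\right].$$

***Theorem 1:*** *Let $n\ge1$ and $\Sigma\succ0$, and let $h$ be series-parallel with $h(\Sigma)<\infty$. If (1) has a minimizer almost surely, then*

$$\mathrm E\,\mathcal L_0\le72\;\mathrm E\sup_{V\in\mathcal V}\left\{4\langle N,V\rangle-\tfrac1{18}\|V\|_F^2-\Delta(V)\right\}. \tag{8}$$

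The supremum is the value of a penalized least squares problem. It involves $h$ only between $\frac23\Sigma$ and $2\Sigma$, although $\hat\Sigma$ may lie far outside this range.

*Proof:* Put $K=M^T\hat\Sigma^{-1}M$ and $W=w(K)$. As the scale of $\hat\Sigma$ varies, $\mathrm{Tr}\,W$ takes every value in $(-p,p)$. We fix the scale by $\mathrm{Tr}\,W=0$, so that $\hat V=W/2\in\mathcal V$.

Apply Proposition 3 with $\tau=1/2$ to $f(A)=(l+\alpha h)(MAM^T)$. Since $K^{-1}$ minimizes $f$, we obtain $f((I+\hat V)^{-1})\le f(I)$. That is,

$$Q_n(\hat V)+\Delta(\hat V)\le0,\qquad Q_n(V)=\frac pn\sum_i\log(1+s_i^TVs_i)-\log|I+V|. \tag{9}$$

On $[-\frac12,\frac12]$, the second derivative of $\log(1+x)$ is at most $-4/9$. Hence, for $V\in\mathcal V$ and any $S\succeq0$ of unit trace, Taylor expansion at $\langle S,V\rangle$ gives

$$\log(1+\langle S,V\rangle)\ge\langle S,\log(I+V)\rangle+\tfrac29\left(\langle S,V^2\rangle-\langle S,V\rangle^2\right). \tag{10}$$

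Taking $S=s_is_i^T$ and using (5),

$$\mathrm EQ_n(V)\ge\frac29\cdot\frac p{p+2}\|V\|_F^2\ge\frac19\|V\|_F^2.$$

Together with (9), this shows that every continuous $\Phi$ on $\mathcal V$ satisfies

$$\Phi(\hat V)\le\sup_{V\in\mathcal V}\left\{\Phi(V)+\mathrm EQ_n(V)-Q_n(V)-\tfrac19\|V\|_F^2-\Delta(V)\right\}.$$

The function $\log(1+x)$ is 2-Lipschitz on $[-\frac12,\frac12]$, so (3) yields

$$\mathrm E\,\Phi(\hat V)\le\mathrm E\sup_{V\in\mathcal V}\left\{\Phi(V)+4\langle N,V\rangle-\tfrac19\|V\|_F^2-\Delta(V)\right\}. \tag{11}$$

Choose $\Phi(V)=\|V\|_F^2/18$ and use $\mathcal L_0\le\|W\|_F^2=4\|\hat V\|_F^2$. ∎

### A. Geodesic Convexity Is Not Enough

*Proposition 4:* For every $p\ge3$ there is a lower semicontinuous, scale invariant, geodesically convex penalty with the following property. For $\Sigma=I$, $\alpha=1$ and every $n$, the left side of (8) is at least $cp$ and the right side is at most $C$.

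*Proof:* Let $k=\lfloor p/2\rfloor$ and $A_t=\mathrm{diag}(e^t,e^{t/p}I_k,I_{p-1-k})$. Set $h(\gamma A_t)=-2t$ for $\gamma>0$ and $0\le t\le p$, and $h=\infty$ elsewhere. In logarithmic coordinates this is a linear function on a convex set, so it is geodesically convex.

The derivative of $l(A_t)$ is at most $1+k/p<2$. Hence $\hat\Sigma\propto A_p$ and $\mathcal L_0\ge cp$.

On the other hand, take $M=I$. If $V\in\mathcal V$ and $\Delta(V)<\infty$, then $t\le\log3$. Such a $V$ is diagonal, with $|V_{11}|\le1/2$ and $|V_{jj}|\le C/p$ for $j>1$. Since $\mathrm E|N_{jj}|\le C$, the right side of (8) is bounded. ∎

### B. Shrinkage to a Target or to a Diagonal Matrix

For the smooth penalties of [1], we obtain explicit bias and variance terms.

*Proposition 5:* Let $\Sigma\succ0$ and suppose that the estimator exists almost surely. For $h^{\rm target}$, let $R=p\Sigma^{-1/2}T\Sigma^{-1/2}/\mathrm{Tr}(\Sigma^{-1}T)$. For $h^{\rm diagonal}$, let $R$ be $\Sigma^{-1}$ scaled to have unit diagonal. With $b=\|R-I\|_F$, the respective bounds are

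$$\mathrm E\,\mathcal L_0\le C\,\frac{p^2/n+\alpha^2b^2}{(1+\alpha)^2},\qquad \mathrm E\,\mathcal L_0\le C\left(\frac pn+\frac{p^2}{n(1+\alpha)}+\alpha b^2\right).$$

*Proof:* For the target, take $M=\Sigma^{1/2}$. Then (10) with $S=R/p$ gives

$$\Delta(V)\ge\alpha\left(\tfrac29\|V\|_F^2-3b\|V\|_F\right).$$

Apply (11) with $\Phi=(1+\alpha)\|V\|_F^2/18$, and use $\mathrm E\|N\|_F^2\le p^2/n$.

For the diagonal penalty, rescale the coordinates so that $\Sigma^{-1}=R$, and take $M=R^{-1/2}$. Let $t_j=R^{1/2}e_j$, which are unit vectors, and let $V_o$ be the off-diagonal part of $V$. By (10),

$$\Delta(V)/\alpha\ge\langle R-I,\log(I+V)\rangle+\tfrac29\sum_j\left\|\left(V-(t_j^TVt_j)I\right)t_j\right\|^2.$$

The first term is at least $-2b\|V_o\|_F$, because $R-I$ has zero diagonal and the logarithm is 2-Lipschitz in the Frobenius norm on this range. The sum is at least

$$\tfrac12\|V_o\|_F^2-\sum_j\|t_j-e_j\|^2\ge\tfrac12\|V_o\|_F^2-b^2.$$

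Thus $\Delta(V)\ge\alpha(\|V_o\|_F^2/18-19b^2)$. Now use (8) and $\mathrm E\sum_jN_{jj}^2\le2p/n$. ∎

## V. Shrinkage to a Symmetry Broken by a Low Rank Term

Let $G$ be a compact group of orthogonal $p\times p$ matrices, with Haar probability measure $dg$. The average $\mathcal PA=\int gAg^Tdg$ is the orthogonal projection onto the invariant symmetric matrices, and it does not increase any of our norms.

Let $d$ be the dimension of the invariant space. Let $m$ be the smallest integer such that, in some orthonormal basis, its members are all block diagonal with common blocks of size at most $m$. Some examples follow.

| Invariant matrices | $d$ | $m$ |
|---|---|---|
| Multiples of the identity | $1$ | $1$ |
| Diagonal | $p$ | $1$ |
| Circulant | $\lfloor p/2\rfloor+1$ | $1$ |
| Block diagonal, blocks of size $q$ | $p(q+1)/2$ | $q$ |
| $I\otimes B$, with $B$ of size $q$ | $q(q+1)/2$ | $q$ |

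We consider the model

$$\mathcal M_r=\left\{\Psi+LL^T:\ \Psi=\mathcal P\Psi\succ0,\ L\in\mathbb R^{p\times r}\right\},\qquad1\le r\le p.$$

Our penalty is the mean distance from a matrix to the points of its own orbit:

$$h^{\rm orbit}(A)=\int\delta(A,gAg^T)\,dg,\qquad\delta(A,B)=\sum_j\left|\log\lambda_j(A^{-1}B)\right|. \tag{12}$$

The function $\delta$ is a metric that is invariant under congruence and inversion [28]. In particular, $h^{\rm orbit}$ is 2-Lipschitz with respect to $\delta$.

***Theorem 2:*** *There are absolute constants $C_0,C,c>0$ such that the following holds for every $G$. Assume $n\ge C_0(m+\log p)$, and use $h=h^{\rm orbit}$ in (1) with*

$$\alpha=C_0\left(\sqrt{p/n}+p/n\right).$$

*(a) For every $\Sigma\succ0$, a minimizer exists almost surely, and*

$$\mathrm E\,\mathcal L_0\le C\inf_{1\le r\le p}\ \inf_{\Sigma_0\in\mathcal M_r}\left\{\frac{d+pr}n+\alpha\,\delta(\Sigma,\Sigma_0)\right\}.$$

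*(b) For $1\le r\le p$ and every $\Sigma\in\mathcal M_r$,*

$$\mathrm E\,\mathcal L\le C\min\left\{p,\frac{d+pr}n\right\}.$$

*(c) For $1\le r\le p$, every estimator, even one that observes $u_1,\dots,u_n$, satisfies*

$$\sup_{\Sigma\in\mathcal M_r}\mathrm E\,\mathcal L\ge c\min\left\{p,\frac{d+pr}n\right\}.$$

For example, take unknown circulant noise and $r$ arbitrary interferers. Once $n\ge C\log p$, the whitening error per coordinate is $O(r/n)$, whatever the noise spectrum and the interference powers.

The rest of this section proves the theorem, with $h=h^{\rm orbit}$. An invariant $\Psi$ commutes with $G$, so congruence by $\Psi^{-1/2}$ preserves $h$, $\delta$ and both losses. We therefore take $\Psi=I$ whenever a member of $\mathcal M_r$ is fixed.

### A. Properties of the Penalty

*Proposition 6:* The penalty $h$ is series-parallel. If $\Sigma_0=I+LL^T$ with $\mathrm{rank}\,L\le r$, where $r=0$ is allowed, then every symmetric $Y$ satisfies

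$$h\big(\Sigma_0^{1/2}e^Y\Sigma_0^{1/2}\big)-h(\Sigma_0)\ge\|Y-\mathcal PY\|_1-6\|Y\|_{(2r)}. \tag{13}$$

*Proof:* We first show that partitioned matrices $A,B\succ0$ and their Schur complements satisfy

$$\delta(A_{11},B_{11})+\delta(A/A_{11},B/B_{11})\le\delta(A,B). \tag{14}$$

Let $R_A,R_B$ be the lower Cholesky factors, let $R=R_A^{-1}R_B$, and let $R_0$ be the block diagonal part of $R$. The two sides of (14) are $2\sum_j|\log\sigma_j(R_0)|$ and $2\sum_j|\log\sigma_j(R)|$.

The $k$th exterior power of $R$ is block triangular, and its block diagonal part is the $k$th exterior power of $R_0$. Comparing spectral norms gives $\prod_{j\le k}\sigma_j(R_0)\le\prod_{j\le k}\sigma_j(R)$, with equality for $k=p$. This majorization of the logarithms proves (14).

The matrix $\begin{bmatrix}A+A'&A'\\A'&A'\end{bmatrix}$ is obtained from $\mathrm{diag}(A,A')$ by a fixed congruence, and its Schur complement is $A:A'$. Hence (14) implies

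$$\delta(A+A',B+B')+\delta(A:A',B:B')\le\delta(A,B)+\delta(A',B'). \tag{15}$$

Thus each function $A\mapsto\delta(A,gAg^T)$ is series-parallel, and so is $h$. The iteration in Proposition 1 also shows that $\delta(\cdot,B)$ is geodesically convex.

To prove (13), fix $g$. Put $Y'=gYg^T$ and $A_t=\Sigma_0^{1/2}e^{tY}\Sigma_0^{1/2}$. Let $\mathcal U$ be the span of the columns of $L$ and $gL$, and partition along $\mathcal U^\perp\oplus\mathcal U$. Then $\Sigma_0=I\oplus S$ and $g\Sigma_0g^T=I\oplus S'$.

The leading block of $A_t$ is $I+tY_{11}+O(t^2)$, and its Schur complement is $S^{1/2}(I+tY_{22}+O(t^2))S^{1/2}$. The same holds for $gA_tg^T$ with primes. By (14) and the triangle inequality, as $t\downarrow0$,

$$\delta(A_t,gA_tg^T)-\delta(A_0,gA_0g^T)\ge t\left(\|Y_{11}-Y'_{11}\|_1-\|Y_{22}\|_1-\|Y'_{22}\|_1\right)-O(t^2).$$

Since $\dim\mathcal U\le2r$, each of the last two norms is at most $\|Y\|_{(2r)}$. Also,

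$$\|Y_{11}-Y_{11}'\|_1\ge\|Y-Y'\|_1-2\|Y-Y'\|_{(2r)}.$$

The right derivative at zero is therefore at least $\|Y-Y'\|_1-6\|Y\|_{(2r)}$. By convexity, so is the increment at $t=1$. Averaging over $g$ and applying Jensen's inequality gives (13). ∎

### B. Existence

*Proposition 7:* Under the assumptions of Theorem 2, almost surely $l(A)+\alpha h(A)\to\infty$ as $\mathrm{cond}(A)\to\infty$. Hence a minimizer exists.

*Proof:* For $n>p$ this is known for $l$ alone [3], [4], and $h\ge0$. Assume $n\le p$ and let $k=\lfloor n/2\rfloor$, so that $4m\le k\le p/2$. Let $U$ be a $p\times k$ matrix whose columns are $k$ of the $u_i$.

Call a subspace *adapted* if it is a direct sum of subspaces of the blocks that define $m$. For $0<v<p$, the adapted subspaces of dimension $v$ form a finite union of products of Grassmannians, of dimension at most $(m-1)\min\{v,p-v\}$.

For one such subspace, consider the matrices $U$ whose projection onto it has rank at most $\rho=\lfloor kv/p\rfloor$. They form an algebraic set of codimension

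$$(v-\rho)(k-\rho)\ge k\left(1-\frac kp\right)\frac{v(p-v)}p\ge m\min\{v,p-v\}.$$

The union over all adapted subspaces is therefore a null set. Almost surely, $U$ has rank $k$ and each of these projections has rank greater than $kv/p$.

Let $O$ be an orthogonal matrix each of whose columns lies in a single block. Selecting independent rows of $O^TU$ greedily gives a set $J$ of $k$ indices with a nonzero minor and

$$\#(J\cap\{1,\dots,v\})\ge(kv+1)/p,\qquad0<v<p. \tag{16}$$

The set of such $O$ is compact. Hence the largest absolute minor among the sets $J$ satisfying (16) is at least some $\mu(U)>0$, uniformly in $O$.

Any invariant $D\succ0$ has an eigenbasis $O$ of this kind, with log-eigenvalues $\eta_1\ge\dots\ge\eta_p$. The Cauchy–Binet formula, followed by summation by parts with (16), gives

$$\log|U^TDU|-2\log\mu\ge\sum_{j\in J}\eta_j\ge\frac kp\log|D|+\frac1p\log\mathrm{cond}(D). \tag{17}$$

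Now put $\Omega=A^{-1}$. The set $\{D:\int\delta(D,g\Omega g^T)dg\le h(A)\}$ contains $\Omega$ and is closed, geodesically convex and $G$-invariant. Its unique nearest point $D$ to $I$ in the Riemannian metric is invariant. Therefore $\delta(D,\Omega)\le h(A)$.

Replacing $D$ by $\Omega$ changes each of $\log|U^TDU|$, $\log|D|$ and $\log\mathrm{cond}(D)$ by at most $h(A)$. For the first of these, use (14) after a change of basis. Apply Hadamard's inequality to $U^T\Omega U$ and average (17) over the choices of $U$. This gives

$$l(A)\ge\frac1k\log\mathrm{cond}(A)-\left(\frac pk+2\right)h(A)-\text{const},$$

where the constant depends only on the data. Finally, $\alpha\ge p/k+2$. ∎

### C. The Truncated Loss

Let $N_0=\frac pn\sum_is_is_i^T-I$ and $\beta=C_1(\sqrt{p/n}+p/n)$, where $C_1$ is twice the constant in (4). For $\Xi\in\{N_0,N\}$, define

$$\xi(\Xi)=\|\mathcal P\Xi\|_F+\sqrt p\,(\|\Xi\|-\beta)_+.$$

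Splitting a symmetric $V$ into $\mathcal PV$ and $V-\mathcal PV$ gives

$$|\langle\Xi,V\rangle|\le\xi(\Xi)\|V\|_F+\beta\|V-\mathcal PV\|_1. \tag{18}$$

By (5), $\mathrm E\|\mathcal P\Xi\|_F^2\le2d/n$. Integrating (4) over $t\ge p$ gives $\mathrm E(\|\Xi\|-\beta)_+^2\le Ce^{-p}/n$. Hence $\mathrm E\,\xi(\Xi)^2\le Cd/n$.

*Proof of Theorem 2(a):* Existence is Proposition 7. Fix $\Sigma_0=I+LL^T\in\mathcal M_r$, and first suppose that $\Sigma=\Sigma_0$ and $M=\Sigma_0^{1/2}$. For $V\in\mathcal V$ and $Y=\log(I+V)$,

$$\|V-\mathcal PV\|_1\le2\|e^Y-e^{\mathcal PY}\|_1\le3\|Y-\mathcal PY\|_1,\qquad\|Y\|_{(2r)}\le2\|V\|_{(2r)}.$$

Thus (13), applied to $-Y$, yields

$$\Delta(V)\ge\tfrac\alpha3\|V-\mathcal PV\|_1-12\alpha\|V\|_{(2r)}. \tag{19}$$

For general $\Sigma$, take $M=\Sigma_0^{1/2}e^{S/2}$, where $S$ is symmetric and $\|S\|_1=\delta(\Sigma,\Sigma_0)$. The matrix $A=(I+V)^{-1}$ has condition number at most 3, so the curve $e^{tS/2}Ae^{tS/2}$ has $\delta$-speed at most $\sqrt3\|S\|_1$. Since $h$ is 2-Lipschitz, (19) remains valid after subtracting $6\alpha\delta(\Sigma,\Sigma_0)$ from its right side.

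Take $C_0\ge24C_1$, so that $4\beta\le\alpha/6$. Apply (11) with

$$\Phi(V)=\tfrac1{36}\|V\|_F^2+\tfrac\alpha6\|V-\mathcal PV\|_1.$$

By (18) and (19), the expression inside the supremum is at most

$$4\xi(N)\|V\|_F+12\alpha\min\{r,\sqrt{2r}\|V\|_F\}-\tfrac1{12}\|V\|_F^2+6\alpha\delta(\Sigma,\Sigma_0).$$

Maximize over $\|V\|_F$ and use $\min\{\alpha,\alpha^2\}\le4C_0^2p/n$. We obtain

$$\mathrm E\left[\|W\|_F^2+\alpha\|W-\mathcal PW\|_1\right]\le C\left(\frac{d+pr}n+\alpha\delta(\Sigma,\Sigma_0)\right), \tag{20}$$

which proves (a). ∎

### D. The Whitening Loss

The truncated loss does not detect a few very large eigenvalues of $K$, which correspond to unsuppressed interference. To control them we need a small ball estimate. In this subsection, $\Sigma=I+LL^T\in\mathcal M_r$ and $M=\Sigma^{1/2}$. We may assume $n\ge C_0r$, since otherwise (b) follows from $\mathcal L\le p$. Define

$$\mathcal K=\{B\succeq0:\ \alpha\|B-\mathcal PB\|_1\le2\,\mathrm{Tr}(\Sigma B)\}.$$

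*Proposition 8:* If $C_0$ is large enough, then with probability at least $1-e^{-n/128}$, every $B\in\mathcal K$ satisfies $u_i^TBu_i\ge\mathrm{Tr}(\Sigma B)/16$ for at least $n/16$ indices $i$.

*Proof:* The constants in this proof do not depend on $C_0$. Normalize $\mathrm{Tr}(\Sigma B)=1$, so that $\mathrm{Tr}\,B\le1$ and $\mathrm{Tr}(L^TBL)\le1$. Every symmetric $S$ then satisfies

$$\langle B,S\rangle\le\|\mathcal PS\|+2\|S\|/\alpha. \tag{21}$$

Write $u_i=Lf_i+z_i$ with independent standard Gaussian vectors. Let $S_{ff},S_{zz},S_{zf}$ be the averages of $\varepsilon_if_if_i^T$, $\varepsilon_iz_iz_i^T$ and $\varepsilon_iz_if_i^T$. By Cauchy–Schwarz,

$$\frac1n\sum_i\varepsilon_iu_i^TBu_i\le\|S_{ff}\|+\langle B,S_{zz}\rangle+2\langle B,S_{zf}S_{zf}^T\rangle^{1/2}. \tag{22}$$

The matrix $S_{zf}$ has the law of $n^{-1/2}\Gamma F^{1/2}$. Here $F$ is the average of $f_if_i^T$, and $\Gamma$ is an independent $p\times r$ standard Gaussian matrix. We have $\mathrm E\|F\|\le C$, $\mathrm E\|\Gamma\|^2\le Cp$ and $\mathrm E\|S_{ff}\|\le C\sqrt{r/n}$.

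Taking a $1/4$-net of the unit sphere in each block shows that $\|\mathcal PS\|\le2\max_v|\langle\mathcal P(vv^T),S\rangle|$, with at most $p\,9^m$ unit vectors $v$. Each $\mathcal P(vv^T)$ is positive semidefinite with unit trace. Its Gaussian quadratic form is therefore subexponential with an absolute constant. Bernstein's inequality gives

$$\mathrm E\|\mathcal PS_{zz}\|\le C\sqrt{\frac{m+\log p}n},\qquad\mathrm E\|\mathcal P(\Gamma\Gamma^T)\|\le C(r+m+\log p).$$

Combining these bounds with (4) and (21), the expected supremum over $B$ of the left side of (22) is at most $C/\sqrt{C_0}\le1/32$.

Let $q_i=u_i^TBu_i$. Since $\mathrm Eq_i=1$, $\mathrm Eq_i^2\le3$ and $\min\{q,1\}\ge q-q^2/4$, we have $\mathrm E\min\{q_i,1\}\ge1/4$. By (3) and the bounded differences inequality, with the stated probability $\frac1n\sum_i\min\{q_i,1\}\ge1/8$ for all normalized $B\in\mathcal K$. This forces $q_i\ge1/16$ for at least $n/16$ indices. ∎

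*Proof of Theorem 2(b):* Put $H=(K-I)^2(K+I)^{-1}$. Then

$$K=I+2W+H,\qquad KW=W+H,\qquad\mathcal L\le\mathrm{Tr}\,H. \tag{23}$$

Define

$$Z=\|W\|_F^2+\alpha\|W-\mathcal PW\|_1+\xi(N_0)^2+r\min\{\alpha,\alpha^2\}.$$

By (20), $\mathrm EZ\le C(d+pr)/n$. We show in three steps that $\mathcal L\le CZ$ with high probability.

*Step 1: The error on the samples.* Let

$$a_i=s_i^TWs_i,\qquad b_i=s_i^THs_i,\qquad\rho_i=\frac{s_i^TKWs_i}{s_i^TKs_i}=\frac{a_i+b_i}{1+2a_i+b_i}.$$

Because $w$ is increasing, Chebyshev's association inequality gives $\zeta_i:=\rho_i-a_i\ge0$. Optimality of $\hat\Sigma$, Proposition 3 applied to $h(M\cdot M^T)$, and (13) give

$$l\big(MK^{-1}(I+\tau W)M^T\big)-l(\hat\Sigma)\ge-6\alpha\|\log(I+\tau W)\|_{(2r)}.$$

Divide by $\tau$ and let $\tau\downarrow0$. Since $\mathrm{Tr}\,W=0$, this yields $\frac pn\sum_i\rho_i\le6\alpha\|W\|_{(2r)}\le CZ$.

By (18), $|\frac pn\sum_ia_i|=|\langle N_0,W\rangle|\le CZ$. Moreover, $a_i^2\le s_i^TW^2s_i$ and

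$$\|W^2-\mathcal P(W^2)\|_1\le2\|W^2-(\mathcal PW)^2\|_1\le4\|W-\mathcal PW\|_1.$$

A second use of (18) gives $\frac pn\sum_ia_i^2\le\|W\|_F^2+\langle N_0,W^2\rangle\le CZ$. In summary,

$$\frac pn\sum_i(\zeta_i+a_i^2)\le C_2Z,\qquad\frac pn\sum_i\rho_i\ge-C_2Z. \tag{24}$$

*Step 2: The cone condition.* Let $B=\Sigma^{-1/2}H\Sigma^{-1/2}$, so that $\mathrm{Tr}\,B\le\mathrm{Tr}(\Sigma B)=\mathrm{Tr}\,H$. We claim that either $B\in\mathcal K$ or $\mathrm{Tr}\,H\le CZ$. For $\alpha\le1$, every positive semidefinite matrix belongs to $\mathcal K$. So assume $\alpha>1$, in which case $\alpha r\le Z$.

Put $\Omega=\hat\Sigma^{-1}$, $y_i=\Omega^{1/2}x_i/\|\Omega^{1/2}x_i\|$ and $S=\frac pn\sum_iy_iy_i^T$. For a unit vector $v$, the derivative of $l$ along $\hat\Sigma^{1/2}e^{tvv^T}\hat\Sigma^{1/2}$ at zero is $1-v^TSv$. Optimality and the Lipschitz bound on $h$ therefore give $\|S\|\le1+2\alpha$.

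Next, apply (6) to the pair $(\hat\Sigma,tI)$, and then (13) with $r=0$:

$$h(\hat\Sigma+tI)\le h(\hat\Sigma)-h\big((I+t\Omega)^{-1}\big)\le h(\hat\Sigma)-t\|\Omega-\mathcal P\Omega\|_1+o(t).$$

Optimality along $\hat\Sigma+tI$ now implies

$$\alpha\|\Omega-\mathcal P\Omega\|_1\le\mathrm{Tr}\,\Omega-\langle S,\Omega\rangle. \tag{25}$$

The matrix $K'=\Omega^{1/2}\Sigma\Omega^{1/2}$ exceeds $\Omega$ by a positive semidefinite matrix of rank at most $r$. Hence $w(K')-w(\Omega)$ is positive semidefinite, with rank at most $r$ and norm at most 2. Also, $y_i^Tw(K')y_i=\rho_i$ and $\Omega\succeq I+2w(\Omega)$. It follows from (24) that

$$\langle S,\Omega\rangle\ge p+\frac{2p}n\sum_i\rho_i-4r(1+2\alpha)\ge p-CZ.$$

The matrix $I-\Sigma^{-1/2}$ has rank at most $r$ and lies between $0$ and $I$. So (23) gives $\Omega=I+2W+B+E$ with $\|E\|_1\le6r$. In particular, $\mathrm{Tr}\,\Omega\le p+\mathrm{Tr}\,H+6r$. Substituting in (25),

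$$\alpha\|B-\mathcal PB\|_1\le\alpha\|\Omega-\mathcal P\Omega\|_1+2\alpha\|W-\mathcal PW\|_1+12\alpha r\le\mathrm{Tr}\,H+CZ.$$

This proves the claim.

*Step 3: From the samples to the population.* With probability at least $1-2e^{-cn}$, the event of Proposition 8 holds and $\sum_i\|\Sigma^{-1/2}u_i\|^2\le2np$. Work on this event. If $B\notin\mathcal K$, Step 2 gives $\mathcal L\le CZ$. If $C_2Z>p/1024$, the same follows from $\mathcal L\le p$.

In the remaining case, Markov's inequality and (24) show that at most $n/32$ indices violate one of the conditions

$$\|\Sigma^{-1/2}u_i\|^2\le128p,\qquad\zeta_i+a_i^2\le64C_2Z/p\le1/16.$$

Some index $i$ therefore satisfies both, together with $u_i^TBu_i\ge\mathrm{Tr}\,H/16$. For this index,

$$b_i=\frac{\zeta_i+2a_i^2+2a_i\zeta_i}{1-a_i-\zeta_i}\le4(\zeta_i+a_i^2).$$

Since $u_i^TBu_i=\|\Sigma^{-1/2}u_i\|^2b_i$, we again obtain $\mathcal L\le\mathrm{Tr}\,H\le CZ$. Consequently,

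$$\mathrm E\mathcal L\le C\,\mathrm EZ+2pe^{-cn}\le C(d+pr)/n.\qquad∎$$

### E. The Lower Bound

*Proof of Theorem 2(c):* It suffices to prove the lower bound $c\min\{p,pr/n\}$ and, for $d\ge3$, the lower bound $cd/n$.

For the first, let $k=\min\{r,\lfloor p/2\rfloor\}$ and $q=p-k$. Give $A\in\mathbb R^{q\times k}$ a standard Gaussian prior, and let

$$\Sigma_A=M_AM_A^T,\qquad M_A=\begin{bmatrix}I&0\\A&I\end{bmatrix}.$$

Take $I+LL^T\in\mathcal M_r$ with $L^T=[\theta I\ \ A^T]$, and divide the first $k$ coordinates by $\theta$. The resulting covariance tends to $\Sigma_A$ as $\theta\to\infty$, and the sampling laws converge in total variation. The loss is bounded, invariant under this change of coordinates, and continuous in $\Sigma$ uniformly in $\hat\Sigma$. It is thus enough to bound the Bayes risk for $\Sigma_A$.

Factor any estimate as

$$\hat\Sigma^{-1}=R^TR,\qquad R=\begin{bmatrix}R_1&0\\-R_2\hat A&R_2\end{bmatrix}.$$

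Then $\mathcal L=\|\gamma RM_A-O\|_F^2$ for some $\gamma>0$ and orthogonal $O$. The upper right block of $RM_A$ is zero, and $\|O_{12}\|_F=\|O_{21}\|_F$. Therefore

$$\mathcal L\ge\tfrac12\|\gamma R_2(A-\hat A)\|_F^2.$$

Comparing singular values in the last $q$ columns also gives $\sum_j(\gamma\sigma_j(R_2)-1)^2\le\mathcal L$. If $\mathcal L\le q/8$, then the largest $\lceil q/2\rceil$ singular values of $\gamma R_2$ are at least $1/2$. Let $\Pi$ project onto the corresponding right singular vectors, which depend only on the estimate. In all cases,

$$\mathcal L\ge\tfrac18\min\left\{q,\|\Pi(A-\hat A)\|_F^2\right\}.$$

Let the $k\times n$ matrix $F$ contain the first $k$ coordinates of the samples. Given the data, the rows of $A$ are independent Gaussian vectors with covariance $(FF^T+I)^{-1}$. With probability at least $1/2$ we have $\|F\|_F^2\le2nk$. On this event, the posterior mean of $\|\Pi(A-\hat A)\|_F^2$ is at least

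$$\frac q2\cdot\frac{k^2}{\|F\|_F^2+k}\ge\frac{qk}{6n}.$$

By the Paley–Zygmund inequality, the squared norm of a Gaussian vector exceeds half its mean with probability at least $1/12$. This proves the first bound.

For the second, let $\Gamma$ be standard Gaussian in the $(d-1)$-dimensional space of invariant symmetric matrices with zero trace. The net in Proposition 8 gives $\mathrm E\|\Gamma\|\le C\sqrt{m+\log p}\le C\sqrt n$. Condition on $\|\Gamma\|\le4C\sqrt n$ and $\|\Gamma\|_F^2\le4(d-1)$, an event of probability at least $1/2$.

Put $V=\epsilon\Gamma/\sqrt n$ and $\Sigma=(I+V)^{-1}$, where $\epsilon$ is a small absolute constant. Then $\|V\|\le1/2$ and $\Sigma\in\mathcal M_r$. Bounding the Kullback–Leibler divergence from the standard Gaussian law shows that the mutual information $\mathcal I$ between $V$ and the data is at most $C\epsilon^2(d-1)$.

Suppose that one estimate has loss at most $t$ at both $V_1$ and $V_2$. Then

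$$\|\gamma_j\hat\Sigma^{-1/2}-O_j(I+V_j)^{1/2}\|_F\le\sqrt{2t},\qquad j=1,2,$$

and we may assume $\theta=\gamma_1/\gamma_2\le1$. Eliminating $\hat\Sigma$ and passing to Gram matrices gives $\|I+V_1-\theta^2(I+V_2)\|_F\le8\sqrt t$. The $V_j$ have zero trace, so this implies $\|V_1-V_2\|_F\le12\sqrt t$.

Take $t=\epsilon^4(d-1)/n$. For any fixed estimate, the prior probability that $\mathcal L\le t$ is then at most $\pi=2(C\epsilon)^{d-1}$, which is at most $e^{-(d-1)}$ for small $\epsilon$. The generalized Fano inequality [29] states that

$$\Pr\{\mathcal L\le t\}\le\frac{\mathcal I+\log2}{\log(1/\pi)}.$$

For $d\ge3$ and small $\epsilon$, the right side is at most $1/2$. Hence the Bayes risk is at least $t/2\ge cd/n$. ∎

## VI. Discussion

The regularizers of [1] were selected for geodesic convexity, but they also satisfy the stronger inequality (6). That inequality reduces their risk analysis to a Euclidean problem near the true covariance. It also suggests new penalties, such as the orbit penalty, which attains the minimax rate under the assumptions of Theorem 2.

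Several limitations remain. Theorem 1 is an upper bound in a truncated loss, and we do not claim that it is sharp for every penalty. The whitening loss charges a bounded amount for each direction whose variance is overestimated, so Theorem 2 does not bound the expected Kullback–Leibler loss. The constant $C_0$ has not been optimized, and we do not know whether the $\log p$ term in the sample size is needed. The estimate need not itself belong to $\mathcal M_r$. Finally, all local minima of the objective are global, but we have not analyzed running time or performed simulations.
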